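\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\intercal}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ot}{\widetilde{\Omega}}

\title{Convergence and the Consistency Horizon of\\ 3D Invariant-EKF SLAM for a Moving Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the right invariant extended Kalman filter (RI-EKF) for 3D point feature SLAM, with all Jacobians evaluated at the latest estimate. Its covariance was known to converge when the robot stands still or takes one step. We treat a robot that keeps moving in a bounded region and sees each of finitely many non-collinear landmarks at bounded intervals. If the estimates stay bounded and non-degenerate and the innovations stay below a threshold, the map covariance approaches that of a random rigid motion. For uniformly positive definite covariances, and initial error and noise bounded by a small $\delta$, no assumption on the estimates is needed: the covariance of the map shape has order $1/n$ for $\exp(c/\delta)$ steps, and forever if the noise is small and decays polynomially. For Gaussian noise of level $\sigma\to0$ and $n\le\exp(\sigma^{-1/3})$ steps, the pose estimate is statistically consistent, and so is the whole state if $n\sigma^2\to0$. The last condition is sharp. When an isotropic sensor sees all landmarks at every step, RI-EKF underestimates every inter-landmark distance by an explicit amount of order $\sigma^2$, and the normalized error diverges if $n\sigma^2\to\infty$.
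\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{T}{wo} questions have accompanied the use of the extended Kalman filter (EKF) in Simultaneous Localization and Mapping (SLAM). The first is consistency: does the reported covariance describe the actual error? For the traditional EKF it does not \cite{Julier,Bailey}. A major cause is that the filter gains information about the unobservable global frame \cite{OC}.

The second question is convergence. Dissanayake et al.\ \cite{Dissa} showed for linear models that the landmark estimates become fully correlated in the limit. Mourikis and Roumeliotis \cite{Mourikis} derived upper bounds on the covariance. Huang and Dissanayake \cite{Huang07} obtained limits for nonlinear models with Jacobians taken at the true state.

The right invariant EKF (RI-EKF) grew out of the invariant observers of Bonnabel \cite{Bonnabel}. Barrau and Bonnabel \cite{BB15} proved that its linearized model has the correct unobservable subspace. Zhang et al.\ \cite{Zhang}, the work closest to ours, computed its covariance with Jacobians at the estimate in two cases. In the first the robot is stationary. In the second it observes new landmarks infinitely often with an isotropic sensor, takes one step and stops. They also proved that the output is invariant under stochastic rigid body transformations, and related this to consistency.

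Later work extends these structural properties \cite{Brossard}, characterizes the filters that preserve the unobservable subspace \cite{Song}, and treats several robots \cite{Xu}. The stability theorem of \cite{BB17} requires uniform observability and controllability, and SLAM has neither. We know of no convergence theorem for the covariance of RI-EKF under continuing noisy motion, and of no theorem comparing this covariance with the actual error over a long run.

This paper supplies both, for a robot that revisits every landmark at bounded intervals.
\begin{itemize}
\item Theorem~\ref{th1} extends the covariance limit of \cite{Zhang} to continuing motion, anisotropic noise, intermittent observations and an uncertain initial map. It assumes bounded, non-degenerate estimates and small innovations.
\item Theorem~\ref{th2} replaces these assumptions by small noise, small initial error and positive definite covariances. It gives the sharp rate $1/n$ and bounds the actual error. The horizon is exponentially long for persistent noise and infinite for decaying noise.
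\item Theorems~\ref{th3} and \ref{th4} concern Gaussian noise of level $\sigma\to0$. RI-EKF is consistent for $o(\sigma^{-2})$ steps. With an isotropic sensor and full visibility it is inconsistent from order $\sigma^{-2}$ steps on, throughout the exponentially long horizon that we analyze. Invariance therefore does not imply consistency.
\end{itemize}

Section~\ref{sec:ps} states the model and Section~\ref{sec:alg} recalls the filter. Section~\ref{sec:conv} treats convergence, Section~\ref{sec:cons} treats consistency, and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\textbf{Notations:} $S(a)b=a\times b$, $\exp(a)=e^{S(a)}$ and $J(a)=\int_0^1\exp(ta)\,dt$. Thus $\|J(a)\|\le1$ and $\exp(a)=I+J(a)S(a)$. A $3\times3$ matrix or a rigid motion acts on $\mathbb R^{3N}$ block by block, and a superscript $i$ selects the $i$-th block row. On $\mathbb{SE}(3)$ we write $\exp$ for the exponential, $J_6$ for its left Jacobian, and $\Ad_{(R,p)}=\left[\begin{smallmatrix}R&0\\S(p)R&R\end{smallmatrix}\right]$.

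\section{Problem Statement}\label{sec:ps}

The state $X=(R,p,f)$ consists of the robot pose $g=(R,p)$ and the map $f=(f^1,\dots,f^N)\in\mathbb R^{3N}$. States form a Lie group, with
\[
X_1X_2=(R_1R_2,\;R_1p_2+p_1,\;R_1f_2+f_1),\qquad
\exp(e)=\big(\exp(e_\theta),\,J(e_\theta)e_p,\,(J(e_\theta)e^i)_i\big)
\]
for $e=(e_\theta,e_p,e^1,\dots,e^N)$. Put $\Upsilon(w,v)=(\exp(w),v,0)$. The models are those of \cite{Zhang}:
\begin{equation}
X_n=X_{n-1}\Upsilon(u_n+\epsilon_n),\qquad z_n^i=R_n\T(f^i-p_n)+\xi_n^i\quad(i\in O_n).
\end{equation}
Here $u_n=(w_n,v_n)$ is the odometry, and the set $O_n$ of observed landmarks may be empty. All landmarks have been initialized by time $0$.

The filter is given covariances $\sigma^2P_0$, $\sigma^2\Phi_n$ and $\sigma^2\Psi_n$ for the initial error, $\epsilon_n$ and $\xi_n$. Its gain does not depend on $\sigma$, and we write its covariance as $\sigma^2P_n$. We assume the following throughout.

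\textbf{(A)} Every landmark is observed at least once in any $\tau$ consecutive steps. For some $r\ge1$, we have $0\preceq\Phi_n\preceq rI$ and $r^{-1}I\preceq\Psi_n\preceq rI$.

No two landmarks need ever be visible together.

\section{The Invariant EKF SLAM Algorithm}\label{sec:alg}

\subsection{RI-EKF}
For $a,b\in\mathbb R^3$ and $\mu\in\mathbb R^{3N}$, define the linear maps
\begin{align*}
U(a,b)&=(a,b,(b)_i), & V(f)(a,b)&=(a,b,(f^i\times a)_i), & M\mu&=(0,0,\mu),\\
De&=(e^i-e_p)_i, & Z(f)e&=(e^i+e_\theta\times f^i)_i, & T(f)(a,b)&=(a\times f^i+b)_i .
\end{align*}
The error $e_n$ is defined by $X_n=\exp(e_n)\hat X_n$. RI-EKF \cite{BB15,Zhang} is the recursion
\begin{equation}\label{filter}
\begin{aligned}
&\hat X_n^-=\hat X_{n-1}\Upsilon(u_n), && P_n^-=P_{n-1}+G_n\Phi_nG_n\T,\\
&\mathsf S_n=H_nP_n^-H_n\T+\Psi_n, && K_n=P_n^-H_n\T\mathsf S_n^{-1},\\
&\hat X_n=\exp(K_ny_n)\hat X_n^-, && P_n=(I-K_nH_n)P_n^- .
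\end{aligned}
\end{equation}
The innovation $y_n$ is the observation minus its prediction. The Jacobians are\footnote{The sign conventions of \cite{Zhang} differ for the innovation and for the rotational odometry noise.}
\[
H_n^i=(\hat R_n^-)\T D^i,\qquad G_n=V(\hat f_{n-1})\Ad_{\hat g_{n-1}}B(u_n),\qquad
B(w,v)=\begin{bmatrix}J(w)&0\\S(v)J(w)&I\end{bmatrix}.
\]

\subsection{Discussion}
Errors in the range of $U$ move the robot and the map together, while errors in the range of $V$ move the robot alone. The vector $Ze$ is the first-order displacement of the landmarks. The range of $T(f)$ consists of the rigid displacements of $f$, and $T(f)$ is injective exactly when the landmarks are not collinear. Directly from the definitions,
\begin{equation}\label{ident}
DU=0,\quad ZU=T,\quad ZV=0,\quad DV=-T,\quad e=U(e_\theta,e_p)+MDe .
\end{equation}
Since $\exp(a)=I+J(a)S(a)$, the update moves the map by
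\begin{equation}\label{move}
\hat f_n-\hat f_{n-1}=J\big((K_ny_n)_\theta\big)\,Z(\hat f_{n-1})K_ny_n .
\end{equation}

Odometry noise enters along $V(\hat f)$, and each correction of the map turns this subspace. Part of the pose uncertainty then becomes map uncertainty, which causes further corrections. This feedback is the main difficulty. It is absent from the two cases of \cite{Zhang}, where either the odometry noise or the map correction is zero.

\section{Convergence Analysis of RI-EKF}\label{sec:conv}

\subsection{Scenario A: Arbitrary data with small innovations}
The first result makes no assumption on how the data were generated.

\begin{theorem}\label{th1}
Assume (A) and $P_0\succeq0$. Suppose that, for all $n$,
\begin{equation}\label{nondeg}
\|G_n\Phi_nG_n\T\|\le r,\qquad |\hat f_n|\le r,\qquad T(\hat f_n)\T T(\hat f_n)\succeq r^{-1}I .
\end{equation}
There is $\eta>0$, depending only on $N,\tau,r$, with the following property. If $|y_n|\le\eta$ for all large $n$, then $\sum_n|\hat f_n-\hat f_{n-1}|^2<\infty$ and
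\begin{equation}\label{limit}
P_n-U\Sigma_\infty U\T-V(\hat f_n)P_n^\rho V(\hat f_n)\T\longrightarrow0
\end{equation}
for a $6\times6$ matrix $\Sigma_\infty\succeq0$ and a bounded sequence $P_n^\rho\succeq0$. Moreover, for $\bar\Sigma\succeq0$:
\begin{enumerate}
\item[(i)] If $P_0\succeq U\bar\Sigma U\T$, then $\Sigma_\infty\succeq\bar\Sigma$.
\item[(ii)] If $G_n\Phi_nG_n\T\to0$, then $P_n\to U\Sigma_\infty U\T$.
\item[(iii)] If $P_0=U\bar\Sigma U\T$, the condition on $y_n$ can be dropped. Then $\hat f_n$ is constant, $\Sigma_\infty=\bar\Sigma$, and the left side of (\ref{limit}) is zero for every $n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app1}.\end{IEEEproof}

By (\ref{ident}) and (\ref{limit}), the landmark covariance $ZP_nZ\T$ approaches $T\Sigma_\infty T\T$. Only a rigid motion of the whole map remains uncertain. This is the nonlinear form of the full correlation found in \cite{Dissa}. The first condition in (\ref{nondeg}) holds, for suitable $r$, whenever the odometry and the estimates are bounded.

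In \cite[Theorem~2]{Zhang}, the robot and the re-observed landmarks start from a covariance $U\bar\Sigma U\T$, and only one $\Phi_n$ is nonzero. The limit found there for these blocks is a special case of (ii) and (iii).

\subsection{Scenario B: A moving robot with small noise}
We now place the assumptions on the true system.

\textbf{(B)} The true trajectory and the sets $O_n$ are deterministic, and $|p_n|\le r$. The true increment $u_n^\circ=u_n+\epsilon_n$ has rotation part of norm at most $\pi$. The landmarks are distinct and not collinear. Also $P_0\succ0$ and $\Phi_n\succeq r^{-1}I$.

Under (B), constants depend only on $N,\tau,r,f,P_0$. Let the columns of $E$ be an orthonormal basis of the orthogonal complement of the range of $T(f)$. We give an estimate near $X_n$ the coordinates $x=(\gamma,m,\rho)\in\mathbb R^6\times\mathbb R^{3N-6}\times\mathbb R^6$, where
\begin{equation}\label{chart}
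\hat f=\exp(\gamma)\cdot(f+Em),\qquad \hat g=\exp(\gamma)\exp(\rho)\,g_n .
\end{equation}
Thus $\gamma$ is the error of the global frame, $m$ is the error of the \emph{shape} of the map, and $\rho$ is the error of the pose relative to the map. Write $s=(\gamma,m)$ and $q=(m,\rho)$.

The product $\hat XX_n^{-1}$ is a smooth function of $x$ that does not depend on $n$. Its right-trivialized derivative is $\J(s)\diag(I,I,J_6(\rho))$, where
\begin{equation}\label{Jdef}
\J(s)=\big[\,UJ_6(\gamma),\;\;M\exp(\gamma_\theta)E,\;\;V(\hat f)\Ad_{\exp(\gamma)}\big].
\end{equation}
By (\ref{ident}), $\J(0)$ is invertible. So (\ref{chart}) is a chart on a fixed ball, and $e=-\J(s)x+O(|x|^2)$. In these coordinates the filter covariance is
\[
\Sigma_n=\J(s_n)^{-1}P_n\,(\J(s_n)^{-1})\T .
\]

The benchmark is the \emph{ideal filter}, the Kalman filter of the model linearized at the truth. It has $G_n^\circ=\Ad_{g_{n-1}}B(u_n^\circ)$ and $H_n^{\circ i}=R_n\T[\,0,\;E^i,\;-T^i(f)\,]$, and its error obeys
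\begin{equation}\label{ideal}
x_n^{\circ-}=x_{n-1}^\circ-(0,0,G_n^\circ\epsilon_n),\qquad y_n^\circ=\xi_n-H_n^\circ x_n^{\circ-},\qquad x_n^\circ=x_n^{\circ-}+K_n^\circ y_n^\circ .
\end{equation}
It starts from $x_0^\circ=-\J(0)^{-1}e_0$ and $\Sigma_0^\circ=\J(0)^{-1}P_0(\J(0)^{-1})\T$. Its covariances before and after the update are $\Sigma_n^{\circ-}$ and $\Sigma_n^\circ$.

\begin{theorem}\label{th2}
Under (A) and (B) there are $c,C>0$ with the following property. For $\delta>0$ and $0\le\alpha\le1/3$, put $\delta_k=\delta(k+1)^{-\alpha}$ and $t_n=\sum_{k=0}^n\delta_k/(k+1)$. Let $n\ge1$ satisfy $t_n\le c$. If $|e_0|\le\delta$ and $|\epsilon_k|,|\xi_k|\le\delta_k$ for $k\le n$, then
\begin{gather}
(1-Ct_n)\Sigma_n^\circ\preceq\Sigma_n\preceq(1+Ct_n)\Sigma_n^\circ,\qquad \frac{1}{Cn}I\preceq(\Sigma_n)_{mm}\preceq\frac CnI,\\
|q_n|\le C\delta_n,\qquad |q_n-q_n^\circ|\le C\delta_n^2,\qquad |\gamma_n|\le Ct_n .
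\end{gather}
For $\alpha=0$ this covers $n+1\le\exp(c/\delta-1)$. For $\alpha>0$ and $\delta\le c\alpha/2$ it covers all $n$, and then $q_n\to0$ and $\gamma_n$ converges.
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app2} and \ref{app3}.\end{IEEEproof}

So RI-EKF nearly reproduces the covariance that one would obtain with Jacobians at the ground truth. For noise-free data and a small initial error, the estimate converges to the true state up to one fixed rigid motion.

\section{Consistency Analysis}\label{sec:cons}

We call an estimate consistent if its error, normalized by the reported covariance, has the law that the filter predicts in the limit of small noise. This section assumes (A), (B) and the following.

\textbf{(C)} The vectors $e_0,\epsilon_k,\xi_k$ are independent centered Gaussians with covariances $\sigma^2P_0,\sigma^2\Phi_k,\sigma^2\Psi_k$. We let $\sigma\to0$, and $n=n(\sigma)$ satisfies $1\le n\le\exp(\sigma^{-1/3})$.

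Besides the normalized estimation error squared (NEES), we use a statistic that is independent of the global frame and of the error coordinates. Fix any $i\ne j$. Write $f^i-f^j=d\,\nu$ and $\hat f_n^i-\hat f_n^j=\hat d_n\hat\nu_n$, with unit vectors $\nu$ and $\hat\nu_n$. The filter reports the variance $\sigma^2\mathcal V_n$ for this distance, where $\mathcal V_n$ is the variance of $\hat\nu_n\T(e^i-e^j)$ when $e$ has covariance $P_n$. Put
\[
\mathcal Z_n=\frac{\hat d_n-d}{\sigma\sqrt{\mathcal V_n}} .
\]

\subsection{Consistency up to the horizon}

\begin{theorem}\label{th3}
Let $e_n^g$ and $P_n^g$ be the pose blocks of $e_n$ and $P_n$. Under (A)--(C), the following limits hold in distribution.
\begin{enumerate}
\item[(i)] $\sigma^{-2}(e_n^g)\T(P_n^g)^{-1}e_n^g\to\chi^2_6$.
\item[(ii)] If $n\sigma^2\to0$, then $\sigma^{-2}e_n\T P_n^{-1}e_n\to\chi^2_{3N+6}$ and $\mathcal Z_n\to\mathcal N(0,1)$.
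\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app4}.\end{IEEEproof}

\subsection{Inconsistency beyond the horizon}
Let $\Lambda_k$ be the $3\times3$ block of $\Sigma_k^{\circ-}$ that belongs to $\rho_\theta$, the predicted orientation error relative to the map. Define
\[
\beta(\Lambda)=\tfrac12\big((\tr\Lambda)I-\Lambda\big),\qquad \beta_n=\frac1n\sum_{k=1}^n\beta(\Lambda_k).
\]

\begin{theorem}\label{th4}
Assume (A)--(C), that all landmarks are observed at every step, and that $\Psi_k=I$. Then $cI\preceq\beta_n\preceq CI$ for constants $c,C>0$. If $n\to\infty$, then $\mathcal V_n=(2+o_P(1))/n$ and
\begin{equation}\label{bias}
\hat d_n=d\,\big(1-\sigma^2\nu\T\beta_n\nu\big)+\sigma\sqrt{2/n}\;\mathcal Z_n^*+o_P\big(\sigma/\sqrt n+\sigma^2\big),
\end{equation}
where $\mathcal Z_n^*$ is standard normal. Hence $\mathcal Z_n\to\mathcal N(0,1)$ if and only if $n\sigma^2\to0$. If $n\sigma^2\to\infty$, then $\mathcal Z_n\to-\infty$ in probability.
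\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app5}.\end{IEEEproof}

This holds for every trajectory allowed by (B) and every pair of landmarks. The cause is geometric. An orientation error moves the landmarks along circles, whereas the linearized model moves them along tangents. The difference points inward for either sign of the error, and the filter attributes it to the map.

Suppose, for example, that each step adds orientation noise of covariance at least $\sigma_w^2I$. Then $\sigma^2\beta_n\succeq\sigma_w^2I$. For $\sigma=5$\,cm, $\sigma_w=0.02$\,rad and $d=10$\,m, the leading bias term in (\ref{bias}) is at least $4$\,mm. It exceeds $\sigma\sqrt{2/n}$ once $n\ge313$.

\begin{remark}
The simulations of \cite{Zhang} report the NEES of the pose and of the orientation. Theorem~\ref{th3}(i) is in line with their good values. It also shows that, for small noise, the pose NEES does not reveal the failure in Theorem~\ref{th4}.
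\end{remark}

\begin{remark}
Related effects are known. An EKF can give biased parameter estimates \cite{Ljung}, and a new nuisance parameter in each sample can cause bias \cite{NS}, as happens in Procrustes shape estimation \cite{KM}. Orientation error has long been regarded as the main source of linearization error in SLAM \cite{Bailey,Frese}.
\end{remark}

The leading bias can be removed by the mean correction of the second-order filter \cite{Athans}, computed from the orientation covariance relative to the map.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th4}, let $\hat\Lambda_k$ be the upper left $3\times3$ block of $T^\dagger DP_k^-D\T(T^\dagger)\T$, where $T^\dagger$ is the pseudo-inverse of $T(\hat f_{k-1})$. Add $\sigma^2(\hat R_k^-)\T\beta(\hat\Lambda_k)(\hat f_{k-1}^i-\hat p_k^-)$ to each innovation $y_k^i$. For this filter, $\mathcal Z_n\to\mathcal N(0,1)$ whenever $n\to\infty$ and $n\sigma^4\log^2n\to0$.
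\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app6}.\end{IEEEproof}

\section{Conclusion}\label{sec:end}
We have extended the convergence theory of RI-EKF from a single step to continuing motion. For small Gaussian noise the filter is consistent for $o(\sigma^{-2})$ steps, and this horizon cannot be improved in general, because the estimated map shrinks.

Some limits remain. For noise that does not decay, we have not proved that the hypotheses of Theorem~\ref{th1} hold for all time, and Theorems~\ref{th2}--\ref{th4} stop at exponentially long horizons. The constants depend on the size and geometry of the map. The bias formula is proved only for an isotropic sensor with full visibility.

\appendix

We use two standard facts about linear Gaussian models \cite{AM}. The Kalman covariance is no larger than the error covariance of any other linear estimator, and the innovations are independent.

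\subsection{Proof of Theorem~\ref{th1}}\label{app1}
Here constants depend only on $N,\tau,r$, and $\eta\le1$.

\emph{Step 1: the relative covariance is bounded.} Freeze the realized matrices $G_n,H_n$. Then $P_n$ is the Kalman covariance of the linear model $e_n=e_{n-1}+G_n\epsilon_n$ with observations $H_ne_n+\xi_n$. Put $P_n^d=DP_nD\T$. Estimate $D^ie_n$ by averaging one rotated observation of landmark $i$ from each of the last $k$ windows of $\tau$ steps. For $n\ge k\tau$ this gives
\begin{equation}\label{Pd}
\|P_n^d\|\le C/k+Ck\max_{n-k\tau<l\le n}\|G_l\Phi_lG_l\T\| .
\end{equation}
Taking $k=1$, we see that $P_n^d$, $DP_n^-D\T$, $\mathsf S_n$ and $\mathsf S_n^{-1}$ are bounded by $C$ for $n>\tau$.

\emph{Step 2: exact recursions.} With $T$ and $Z$ evaluated at $\hat f_n$, define
\[
A_n=\begin{bmatrix}T^\dagger\\I-TT^\dagger\end{bmatrix}Z,\qquad W_n=A_nP_nA_n\T,\qquad F_n=A_nP_nD\T .
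\]
By (\ref{ident}), $A_{n-1}G_n=0$, so propagation changes neither $W$ nor $F$. Also $A_nU=[I,\,0]\T$ for every $n$. The last identity in (\ref{ident}) therefore gives $A_n-A_{n-1}=L_nD$ with $L_n=(A_n-A_{n-1})M$.

Write $H_n=\mathsf H_nD$, where $\mathsf H_n$ selects and rotates the observed blocks. From (\ref{filter}),
\begin{align}
F_n&=F_{n-1}-F_{n-1}\mathsf H_n\T\mathsf S_n^{-1}\mathsf H_nDP_n^-D\T+L_nP_n^d,\label{Frec}\\
W_n&=W_{n-1}-F_{n-1}\mathsf H_n\T\mathsf S_n^{-1}\mathsf H_nF_{n-1}\T+L_nF_n\T+F_nL_n\T-L_nP_n^dL_n\T.\label{Wrec}
\end{align}

\emph{Step 3: the update outweighs the feedback.} Let $a_n$ be the Frobenius norm of $F_{n-1}\mathsf H_n\T$, and let $n$ be large. We have $Z(\hat f_{n-1})=[T(\hat f_{n-1}),\,I]A_{n-1}$ and $A_{n-1}K_n=F_{n-1}\mathsf H_n\T\mathsf S_n^{-1}$. So (\ref{move}) gives $|\hat f_n-\hat f_{n-1}|\le C\eta a_n$. The matrix $A_n$ is a Lipschitz function of $\hat f_n$ on the compact set defined by (\ref{nondeg}), hence $\|L_n\|\le C\eta a_n$. By (\ref{Frec}), $\|F_n-F_{n-1}\|\le Ca_n$.

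If landmark $i$ is observed at time $j$, the $i$-th block column of $F_{j-1}$ has norm at most $a_j$. By (A),
\begin{equation}\label{Fbound}
\|F_n\|\le C\sum_{n-\tau<j\le n}a_j .
\end{equation}
Taking traces in (\ref{Wrec}) now gives
\[
\tr W_n\le\tr W_{n-1}-c\,a_n^2+C\eta\sum_{n-\tau<j\le n}a_j^2 .
\]
Choose $\eta$ with $C\tau\eta\le c/2$ and sum over $n$. Since $\tr W_n\ge0$, we get $\sum a_n^2<\infty$. Hence $\sum|\hat f_n-\hat f_{n-1}|^2<\infty$ and $F_n\to0$. The increments in (\ref{Wrec}) are absolutely summable, so $W_n$ converges. Let $\Sigma_\infty$ be the limit of its upper left $6\times6$ block.

\emph{Step 4: the limit.} Every $e$ can be written as $U\gamma+V(\hat f_n)\rho+M\mu$, with $(\gamma,\mu)=A_ne$ and $\rho=(e_\theta,e_p)-\gamma$. Both $\rho$ and $\mu$ vanish on the range of $U$, so they are bounded linear functions of $De$. When $e$ has covariance $P_n$, the covariance $P_n^\rho$ of $\rho$ is therefore bounded. The covariance of $\mu$ and all cross-covariances among $\gamma,\rho,\mu$ are $O(\|F_n\|)$. This proves (\ref{limit}).

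For (i), as in \cite{BB15,Zhang}, we use $H_nU=0$. The covariance update is monotone and fixes $U\bar\Sigma U\T$, so $P_n\succeq U\bar\Sigma U\T$ for all $n$. Apply $A_n$ on both sides. For (ii), (\ref{Pd}) gives $P_n^d\to0$, hence $P_n^\rho\to0$. In case (iii), $F_0=0$. By (\ref{move}), (\ref{Frec}), (\ref{Wrec}) and induction, $\hat f_n=\hat f_0$, $F_n=0$ and $W_n=W_0$ for arbitrary innovations. \hfill$\blacksquare$

\subsection{Bounds for the Ideal Filter}\label{app2}
From now on (A) and (B) hold. Inside bounds, $n$ is read as $n+2$ in factors, denominators and logarithms. The constant $\lambda\in(0,1)$ may be increased finitely many times. For a sequence $a_k\ge0$, put
\[
\hat a_n=\sum_{k=0}^n\lambda^{n-k}a_k,\qquad \bar a_n=\hat a_n+\frac1{n+1}\sum_{k=0}^na_k .
\]

We separate the static part $s$ from the moving part $\rho$, in the spirit of Friedland \cite{Friedland}, and work with $\Omega=\Sigma^{-1}$. If $\Sigma^-=\Sigma+\diag(0,0,Q)$, the matrix inversion lemma gives
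\begin{equation}\label{infprop}
\Omega^-=\Omega-\Omega_{\cdot\rho}\Theta\,\Omega_{\rho\cdot},\qquad \Omega^-_{\rho\cdot}=\Gamma\Omega_{\rho\cdot},\qquad
\Theta=(Q^{-1}+\Omega_{\rho\rho})^{-1},\quad \Gamma=(I+\Omega_{\rho\rho}Q)^{-1}.
\end{equation}
For the ideal filter $Q=Q_n^\circ=G_n^\circ\Phi_nG_n^{\circ\intercal}$, and $cI\preceq Q_n^\circ\preceq CI$ by (B).

Let $\mathcal D_n=\diag(I,nI,I)$. Call $\Omega$ \emph{regular} at time $n$ if $\Omega\succeq c\mathcal D_n$, $\Omega_{mm}=O(n)$, $\Omega_{\gamma\rho}=O(1/n)$, and its remaining blocks are $O(1)$. The inverse of a regular matrix satisfies
\begin{equation}\label{pattern}
\Sigma_{\gamma\gamma},\,\Sigma_{\rho\rho}=O(1),\qquad\text{all other blocks of }\Sigma\text{ are }O(1/n).
\end{equation}
Indeed, $\Sigma$ is bounded, so the $m$-row of $\Omega\Sigma=I$ gives $\Sigma_{m\cdot}=O(1/n)$. Its $(\gamma,\rho)$ block then gives $\Sigma_{\gamma\rho}=O(1/n)$.

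\begin{lemma}\label{lem1}
(a) The matrices $\Omega_n^\circ$ and $\Omega_n^{\circ-}$ are regular, and their $(\rho,\gamma)$ blocks are $O(\lambda^n)$. The norms $|v|_n^2=v\T(\Omega^\circ_{n,\rho\rho})^{-1}v$ are uniformly equivalent to the Euclidean norm, and $|\Gamma_n^\circ v|_n\le\lambda|v|_{n-1}$.

(b) Let $x_0=h_0$ and $x_k=(I-K_k^\circ H_k^\circ)x_{k-1}+h_k$. Suppose that $|h_{k,\rho}|+k|h_{k,m}|\le a_k$ and $k|h_{k,\gamma}|\le a_k+a_k'$, where $0\le a_k'\le ka_k$. Then $|q_n|\le C\bar a_n$ and $|\gamma_n|\le C\sum_{k\le n}(a_k+a_k')/k$.
\end{lemma}

\begin{IEEEproof}
(a) In a window of $\tau$ steps ending at $k$, take one observation of each landmark and rotate it to the world frame. Stacking these gives $Em-T(f)\rho_k$ plus a noise of bounded covariance. The noises of disjoint windows are independent. Applying $-T(f)^\dagger$ to the last window estimates $\rho_n$ with covariance $O(1)$. Applying $E\T$ and averaging over $\lfloor n/\tau\rfloor$ windows estimates $m$ with covariance $O(1/n)$. The covariance of the static variable $\gamma$ does not increase. Hence $\Sigma_n^\circ$ and $\Sigma_n^{\circ-}$ are at most $C\mathcal D_n^{-1}$, the case $n<\tau$ being immediate.

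Next, $\Omega^{\circ-}_{n,\rho\rho}=((\Omega^\circ_{n-1,\rho\rho})^{-1}+Q_n^\circ)^{-1}\preceq(Q_n^\circ)^{-1}$. Thus $cI\preceq\Omega^\circ_{n,\rho\rho}\preceq CI$, and $\Omega^{\circ-}_{n,\rho\rho}\preceq\lambda^2\Omega^\circ_{n-1,\rho\rho}$ for some $\lambda<1$. Since $\Gamma_n^\circ=\Omega^{\circ-}_{n,\rho\rho}(\Omega^\circ_{n-1,\rho\rho})^{-1}$ and $\Omega_n^\circ\succeq\Omega_n^{\circ-}$, the contraction follows.

An update adds a bounded matrix with zero $\gamma$-row to $\Omega^\circ$. So (\ref{infprop}) and the contraction give $\Omega^\circ_{\rho m}=O(1)$ and $\Omega^\circ_{\rho\gamma}=O(\lambda^n)$. The increments of $\Omega^\circ_{mm}$ are then $O(1)$, and those of $\Omega^\circ_{\gamma s}$ are $O(\lambda^n)$.

(b) Put $\iota_k=\Omega_k^\circ x_k$. Since $\Omega_k^\circ(I-K_k^\circ H_k^\circ)=\Omega_k^{\circ-}$,
\[
\iota_{k,\rho}=\Gamma_k^\circ\iota_{k-1,\rho}+(\Omega_k^\circ h_k)_\rho,\qquad
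\iota_{k,s}=\iota_{k-1,s}-\Omega^\circ_{k-1,s\rho}\Theta_k^\circ\iota_{k-1,\rho}+(\Omega_k^\circ h_k)_s .
\]
By (a),
\begin{equation}\label{iota}
|\iota_{n,\rho}|\le C\hat a_n,\qquad|\iota_{n,m}|\le C\sum_{k\le n}a_k,\qquad|\iota_{n,\gamma}|\le C\sum_{k\le n}\frac{a_k+a_k'}k\le C\sum_{k\le n}a_k .
\end{equation}
Multiply by $\Sigma_n^\circ$ and use (\ref{pattern}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th2}}\label{app3}
Define $b_0=|e_0|$, $b_n=|q_{n-1}|+|\epsilon_n|+|\xi_n|$ and $\ell_n=\sum_{k=0}^nb_k/(k+1)$. Note that $\ell_n/n\le\bar b_n$.

We first write step $n$ of (\ref{filter}) in the chart (\ref{chart}), assuming that $x_{n-1}$, $b=b_n$ and the correction are small. From here on $H$ and $K$ denote $H_n\J(s)$ and $\J(s)^{-1}K_n$, with $s=s_{n-1}$.

\emph{Propagation.} It leaves $s$ unchanged, and $\exp(\rho^-)=\exp(\rho)\,g_{n-1}\Upsilon(u_n)\Upsilon(u_n^\circ)^{-1}g_{n-1}^{-1}$ in $\mathbb{SE}(3)$. The only nonzero block of $\J(s)^{-1}G_n$ is the $\rho$-block $\Ad_{\exp(\rho)g_{n-1}}B(u_n)$. Hence
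\begin{equation}\label{prop}
\rho^-=\rho-G_n^\circ\epsilon_n+O(b^2),\qquad \Sigma^-=\Sigma_{n-1}+\diag(0,0,Q),\qquad Q=Q_n^\circ+O(b).
\end{equation}

\emph{Observation.} With $R'=\exp(\rho^-_\theta)R_n$, we have exactly
\begin{equation}\label{obs}
H^i=R'^{\intercal}[\,0,\;E^i,\;-T^i(f+Em)\,],\qquad y^i=\xi_n^i+R'^{\intercal}\big(\exp(\rho^-)\cdot f^i-f^i-E^im\big).
\end{equation}
So $H=H_n^\circ+O(b)$ and $y=\xi_n-H_n^\circ x^-+O(b^2)$. The correction $\Delta=Ky$ solves
\begin{equation}\label{normal}
\Omega^+\Delta=H\T\Psi_n^{-1}y,\qquad \Omega^+=\Omega^-+H\T\Psi_n^{-1}H .
\end{equation}

\emph{Retraction.} Write $x_n=x^-+\Delta+\omega$. By the derivative formula preceding (\ref{Jdef}), $\omega_\rho=O(b|\Delta|+|\Delta|^2)$. The map $\varphi(s)=\exp(\gamma)\cdot(f+Em)$ is a local diffeomorphism. Equation (\ref{move}) reads $\varphi(s_n)=\varphi(s)+J(a)\varphi'(s)\Delta_s$, where $a=(\Delta_\rho)_\theta+O(|\Delta_s|+|s||\Delta|)$. As $J(a)=I+\frac12S(a)+O(|a|^2)$, there is a fixed bilinear map $\mathcal B$ with
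\begin{equation}\label{omega}
\omega_s=\mathcal B(\Delta_\rho,\Delta_s)+O\big(|\Delta_s|^2+(|s|+|\Delta|)|\Delta||\Delta_s|\big).
\end{equation}

\emph{Change of base point.} Finally $\Omega_n=(I+L)\T\Omega^+(I+L)$, where $I+L=\J(s)^{-1}\J(s_n)$. For a fixed linear map $\mathcal L$,
\begin{equation}\label{reset}
L=\mathcal L(\Delta_s)+O\big((|s|+|\Delta|)|\Delta_s|\big),\qquad L_{m\gamma}=0,\quad L_{\rho\gamma}=0 .
\end{equation}
These two blocks vanish because the first block column of $\J$ always has the range of $U$. This is where the invariance of the filter enters.

\begin{lemma}\label{lem2}
There is $c_0>0$ such that the following holds if $\max_{k\le n}b_k\le c_0$ and $\ell_n\le c_0$. The estimates stay in the chart up to time $n$, with $|\gamma_n|\le C\ell_n$. The matrices $\Omega_n^-,\Omega_n^+,\Omega_n$ are regular, and $\Delta_\rho=O(b_n)$, $\Delta_s=O(b_n/n)$. Let $\Ot$ be any of $\Omega_n^--\Omega_n^{\circ-}$, $\Omega_n^+-\Omega_n^\circ$ and $\Omega_n-\Omega_n^\circ$. Then
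\begin{gather}
\|\Ot_{\rho\rho}\|+\|\Ot_{\rho m}\|+n\|\Ot_{\rho\gamma}\|\le C\hat b_n,\qquad \|\Ot_{mm}\|\le C\sum_{k\le n}b_k,\qquad\|\Ot_{\gamma s}\|\le C\ell_n,\label{table}\\
\|(K-K^\circ)_\rho\|+n\|(K-K^\circ)_m\|\le C\bar b_n,\qquad n\|(K-K^\circ)_\gamma\|\le C(\bar b_n+\ell_n).\label{gain}
\end{gather}
With $a_k=b_k\bar b_k$,
\begin{equation}\label{err}
|q_n-q_n^\circ|\le C\bar a_n,\qquad|\gamma_n-\gamma_n^\circ|\le C\sum_{k\le n}b_k(\bar b_k+\ell_k)/k .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $\Ot_k=\Omega_k-\Omega_k^\circ$, so that $\Ot_0=O(b_0)$. Fix a small $\kappa$. Suppose by induction that, for all $k<n$, each of
\[
|\gamma_k|,\quad\|\Ot_{k,\rho\rho}\|,\quad\|\Ot_{k,\rho m}\|,\quad k\|\Ot_{k,\rho\gamma}\|,\quad\|\Ot_{k,mm}\|/k,\quad\|\Ot_{k,\gamma s}\|
\]
is at most $\kappa$. The constants below are uniform for small $\kappa$.

Let $1\le k\le n$. By Lemma~\ref{lem1}, $\Omega_{k-1}$ is regular. By (\ref{infprop}), (\ref{prop}) and (\ref{normal}), so are $\Omega_k^-$ and $\Omega_k^+$. Since $H$ has zero $\gamma$-block, (\ref{pattern}) gives $\Delta_\rho=O(b_k)$ and $\Delta_s=O(b_k/k)$. Therefore
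\[
\omega_\rho=O(b_k^2),\qquad\omega_s=O(b_k^2/k),\qquad L=O(b_k/k),\qquad|\gamma_k|\le C\ell_k,\qquad|q_k|\le Cb_k .
\]

The change of base point adds $L\T\Omega^++\Omega^+L+L\T\Omega^+L=O(b_k)$ to the information matrix. The $\gamma$-column of this term is only $O(b_k/k)$. Indeed, the $\gamma$-column of $\Omega^+$ is bounded, and by (\ref{reset}) the $\gamma$-column of $\Omega^+L$ is $\Omega^+_{\cdot\gamma}L_{\gamma\gamma}$. The observation changes $\Ot$ by $O(b_k)$ and leaves its $\gamma$-column unchanged.

The derivative of $Y\mapsto(Y^{-1}+Q)^{-1}$ is $dY\mapsto\Gamma\,dY\,\Gamma\T$. Consequently
\[
\Ot_{k,\rho\rho}=\Gamma_k^\circ\,\Ot_{k-1,\rho\rho}\,\Gamma_k^{\circ\intercal}+O\big(\kappa\|\Ot_{k-1,\rho\rho}\|+b_k\big).
\]
For small $\kappa$ this recursion contracts in the norms of Lemma~\ref{lem1}, so $\Ot_{k,\rho\rho}=O(\hat b_k)$. It follows that $\Gamma_k-\Gamma_k^\circ$ and $\Theta_k-\Theta_k^\circ$ are $O(\hat b_k)$. Using (\ref{infprop}) and regularity, we obtain in turn
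\begin{align*}
\Ot_{k,\rho m}&=\Gamma_k^\circ\Ot_{k-1,\rho m}+O(\hat b_k), & \Ot_{k,\rho\gamma}&=\Gamma_k^\circ\Ot_{k-1,\rho\gamma}+O(\hat b_k/k),\\
\Ot_{k,mm}&=\Ot_{k-1,mm}+O(\hat b_k), & \Ot_{k,\gamma s}&=\Ot_{k-1,\gamma s}+O(\hat b_k/k).
\end{align*}
Summing gives (\ref{table}), also at the two intermediate stages of step $n$. All quantities in the induction hypothesis are thus at most $Cc_0$ at time $n$. Choosing $c_0\le\kappa/C$ closes the induction.

Now use $\Sigma^+-\Sigma^\circ=-\Sigma^+(\Omega^+-\Omega^\circ)\Sigma^\circ$, together with (\ref{pattern}), (\ref{table}) and $\ell_n/n\le\bar b_n$. The $\rho\rho$ block of this difference is $O(\bar b_n)$. Its $mm$ and $m\rho$ blocks are $O(\bar b_n/n)$, and its $\gamma m$ and $\gamma\rho$ blocks are $O((\bar b_n+\ell_n)/n)$. Since $K=\Sigma^+H\T\Psi_n^{-1}$, this gives (\ref{gain}).

Subtracting (\ref{ideal}) shows that $x_k-x_k^\circ$ obeys the recursion of Lemma~\ref{lem1}(b), with $h_0=O(b_0^2)$ and
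\[
h_k=(I-K_k^\circ H_k^\circ)\big(0,0,O(b_k^2)\big)+K_k^\circ\,O(b_k^2)+(K-K_k^\circ)y+\omega .
\]
That lemma applies with $Cb_k\bar b_k$ and $Cb_k\ell_k$ in the roles of $a_k$ and $a_k'$. It yields (\ref{err}).
\end{IEEEproof}

We can now prove the theorem. Since $\alpha\le1/3$, the operation $a\mapsto\bar a$ enlarges the sequences $\delta_k$ and $\delta_k^2$ by at most a constant factor. Lemma~\ref{lem1}(b), applied to (\ref{ideal}), gives $|q_k^\circ|\le C_1\delta_k$.

Put $C_2=4C_1+3$, and suppose that $b_j\le C_2\delta_j$ for $j\le k$, as is true for $k=0$. If $c$ is small, Lemma~\ref{lem2} applies and gives $|q_k-q_k^\circ|\le CC_2^2\delta_k^2\le C_1\delta_k$. Hence $b_{k+1}\le2C_1\delta_k+2\delta_{k+1}\le C_2\delta_{k+1}$. By induction the error bounds hold up to time $n$.

By (\ref{table}), $\mathcal D_n^{-1/2}\Ot_n\mathcal D_n^{-1/2}=O(t_n)$. Together with $\Omega_n^\circ\succeq c\mathcal D_n$, this gives the comparison of $\Sigma_n$ with $\Sigma_n^\circ$. The bounds on $\Sigma_{mm}$ follow from (\ref{pattern}) and $\Sigma_{mm}\succeq\Omega_{mm}^{-1}$.

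Finally, $t_n\le\delta(1+\log(n+1))$ for $\alpha=0$, and $t_n\le2\delta/\alpha$ for $\alpha>0$. In the latter case the increments $\gamma_n-\gamma_{n-1}=O(\delta_n/n)$ are summable. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th3}}\label{app4}
Let $\mathcal G_k$ be the event that $|e_0|,|\epsilon_j|,|\xi_j|\le\sigma^{3/4}$ for all $j\le k$. The complement of $\mathcal G_n$ has probability at most $Cn\exp(-c\sigma^{-1/2})\to0$. On $\mathcal G_k$, for $k\le n$, Theorem~\ref{th2} and Lemma~\ref{lem2} apply with $\alpha=0$ and $t_k=O(\sigma^{5/12})$.

For a quantity $Y$ at time $k$, write $Y=O_*(a)$ if the $L^p$ norm of $Y1_{\mathcal G_k}$ is at most $C_pa$ for every finite $p$. We have $x_k^\circ\sim\mathcal N(0,\sigma^2\Sigma_k^\circ)$. Theorem~\ref{th2} gives $|q_k-q_k^\circ|\le C\sigma^{3/2}$ on $\mathcal G_k$, so $b_k=O_*(\sigma)$. Applying the inequalities of Minkowski and H\"older to (\ref{err}), we obtain
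\begin{equation}\label{moments}
q_k-q_k^\circ=O_*(\sigma^2),\quad\gamma_k-\gamma_k^\circ=O_*(\sigma^2\log^2k),\quad x_k=O_*(\sigma),\quad m_k=O_*(\sigma/\sqrt k+\sigma^2).
\end{equation}
Here we used $\sigma\log^2n\to0$.

(i) By (\ref{Jdef}) and (\ref{moments}), $e_n^g=-(\gamma_n^\circ+\rho_n^\circ)+o_P(\sigma)$. By Theorem~\ref{th2}, $P_n^g$ differs by $o_P(1)$ from the covariance of $(\gamma_n^\circ+\rho_n^\circ)/\sigma$. That covariance is bounded. It is also uniformly positive definite, because the principal submatrix of $\Sigma_n^\circ$ on $(\gamma,\rho)$ dominates the inverse of the corresponding submatrix of $\Omega_n^\circ$, which is bounded. The claim follows.

(ii) We have $\J(s_n)^{-1}e_n=-x_n+O(|x_n|^2)$ and $\Omega_n^\circ\preceq C\mathcal D_n$. Hence
\[
(\Omega_n^\circ)^{1/2}\big(\J(s_n)^{-1}e_n+x_n^\circ\big)=O_*(\sqrt n\,\sigma^2+\sigma^2\log^2n)=o_P(\sigma).
\]
The vector $(\Omega_n^\circ)^{1/2}x_n^\circ/\sigma$ is standard normal. Replacing $\Omega_n^\circ$ by $\Omega_n$ changes a quadratic form by a factor $1+O(t_n)$. This gives the $\chi^2$ limit.

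For the distance, let $\mu\in\mathbb R^{3N}$ have blocks $\nu$ at $i$, $-\nu$ at $j$, and zero elsewhere. It is orthogonal to the range of $T(f)$, so $EE\T\mu=\mu$ and $|E\T\mu|^2=2$. From (\ref{chart}) and (\ref{Jdef}),
\begin{equation}\label{dist}
\hat d_n-d=\mu\T Em_n+O(|m_n|^2),\qquad\mathcal V_n=\mu\T E(\Sigma_n)_{mm}E\T\mu+O(|m_n|/n).
\end{equation}
Since $(\Sigma_n^\circ)_{mm}$ has order $1/n$, Theorem~\ref{th2} shows that $\sigma^2\mathcal V_n$ is $1+o_P(1)$ times the variance of $\mu\T Em_n^\circ$. Also $\hat d_n-d=\mu\T Em_n^\circ+O_P(\sigma^2)$, and $\sigma^2=o(\sigma/\sqrt n)$. Thus $\mathcal Z_n\to\mathcal N(0,1)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th4}}\label{app5}
We have $cI\preceq\Lambda_k\preceq CI$, by (\ref{pattern}) and $Q_k^\circ\succeq cI$. This gives the bounds on $\beta_n$.

In the present setting $H_m^{\circ\intercal}H_m^\circ=I$ and $H_\rho^{\circ\intercal}H_m^\circ=-T(f)\T E=0$. By (\ref{infprop}) and Lemma~\ref{lem1}, both before and after the update,
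\begin{equation}\label{decouple}
\Omega^\circ_{\rho s}=O(\lambda^k),\quad\Omega^\circ_{mm}=kI+O(1),\quad\Sigma^\circ_{\rho s}=O(\lambda^k),\quad\Sigma^\circ_{mm}=I/k+O(1/k^2).
\end{equation}
The last two follow from the $\rho$-row and the $m$-row of $\Omega^\circ\Sigma^\circ=I$. With (\ref{dist}) and Theorem~\ref{th2}, this gives $\mathcal V_n=(2+o_P(1))/n$.

Call a sequence \emph{negligible} if, on $\mathcal G_n$, it is a finite sum of terms of two kinds: terms that are $O_*(\sigma/k+\sigma^2/\sqrt k+\sigma^3\log k)$, and martingale differences with $L^2$ norm $O(\sigma^2)$. Each martingale may have its own filtration. The average of a negligible sequence over $k\le n$ is $O_P(\varepsilon_n)$, where
\[
\varepsilon_n=\sigma\frac{\log n}n+\frac{\sigma^2}{\sqrt n}+\sigma^3\log n .
\]

Put $\zeta_k=E\T R_k\xi_k$, and let $\theta_k$ be the rotation part of $\rho_k^{\circ-}$. By (\ref{obs}), (\ref{gain}) and (\ref{moments}), at step $k$ we have $y=y_k^\circ+O_*(\sigma^2)$ and
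\begin{equation}\label{Delta}
\Delta_\rho=K_\rho^\circ y_k^\circ+O_*(\sigma^2),\qquad k\Delta_s=kK_s^\circ y_k^\circ+O_*(\sigma^2\log k).
\end{equation}
We expand the $m$-row of (\ref{normal}),
\begin{equation}\label{row}
\Omega^+_{mm}\Delta_m+\Omega^+_{m\rho}\Delta_\rho+\Omega^+_{m\gamma}\Delta_\gamma=H_m\T y .
\end{equation}
The third term on the left is $O_*(\sigma/k)$, hence negligible.

\emph{Step 1: the right side.} The matrix $E\T$ annihilates translations and infinitesimal rotations of $f$. So (\ref{obs}) gives
\[
H_m\T y=\zeta_k-m_{k-1}+\tfrac12E\T S(\theta_k)^2f+E\T S(\theta_k)R_k\xi_k+O_*(\sigma^3).
\]
The fourth term is a martingale difference, because $\xi_k$ is independent of $\theta_k$ and of all earlier noise.

\emph{Step 2: the first term on the left.} We have $\Omega^+_{mm}=kI+\Ot_{k-1,mm}+O(1)$ with $\Ot_{k-1,mm}=O_*(k\sigma)$, and $\Omega^+_{m\rho}=O_*(\sigma+\lambda^k)$. Inserting these in (\ref{row}) shows that $k\Delta_m=\zeta_k+O_*(\sigma/\sqrt k+\sigma^2)$. Hence
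\[
\Omega^+_{mm}\Delta_m=k\Delta_m+k^{-1}\Ot_{k-1,mm}\zeta_k+\text{negligible}.
\]
The middle term, multiplied by $1_{\mathcal G_{k-1}}$, is a martingale difference for the filtration of the noise. It is therefore negligible too.

\emph{Step 3: the second term on the left.} By (\ref{obs}), $H_\rho\T H_m=-T(f+Em_{k-1})\T E=O(|m_{k-1}|)$. The change of base point adds $L_{m\rho}\T\Omega^+_{mm}+O(b_k/k)$ to the $\rho m$ block. So (\ref{infprop}), (\ref{reset}) and (\ref{Delta}) give
\begin{align*}
\Omega^+_{k,\rho m}&=\Gamma_k^\circ\,\Omega_{k-1,\rho m}+O_*(\sigma/\sqrt k+\sigma^2),\\
\Omega_{k,\rho m}&=\Omega^+_{k,\rho m}+\big(\mathcal L(kK_s^\circ y_k^\circ)_{m\rho}\big)\T+O_*(\sigma/k+\sigma^2\log k).
\end{align*}
Unroll this recursion, using the contraction of $\Gamma^\circ$. We get
\[
\Omega^+_{k,\rho m}=Y_k+O_*(\lambda^k+\sigma/\sqrt k+\sigma^2\log k),
\]
where $Y_k$ is a deterministic linear function of $y_1^\circ,\dots,y_{k-1}^\circ$ with $L^p$ norms $O(\sigma)$. Thus $\Omega^+_{m\rho}\Delta_\rho$ equals $Y_k\T K_\rho^\circ y_k^\circ$ up to a negligible term. This product is a martingale difference, since the ideal innovations are independent.

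\emph{Step 4: the retraction.} By (\ref{omega}) and (\ref{Delta}),
\[
k\omega_s=\mathcal B(K_\rho^\circ y_k^\circ,\;kK_s^\circ y_k^\circ)+O_*(\sigma^2/k+\sigma^3\log k).
\]
The leading terms are independent for different $k$ and have $L^2$ norm $O(\sigma^2)$. The cross-covariance of $K_\rho^\circ y_k^\circ$ and $K_s^\circ y_k^\circ$ is $\sigma^2(\Sigma_k^{\circ-}-\Sigma_k^\circ)_{\rho s}$. By (\ref{decouple}), the leading terms therefore have mean $O(\sigma^2k\lambda^k)$. So $k\omega_m$ is negligible.

\emph{Step 5: summation.} Since $m_k=m_{k-1}+\Delta_m+\omega_m$, Steps 1--4 give
\begin{equation}\label{tele}
km_k-(k-1)m_{k-1}=\zeta_k+\tfrac12E\T S(\theta_k)^2f+\text{negligible}.
\end{equation}
As $S(\theta)^2=\theta\theta\T-|\theta|^2I$, the mean of $\frac12S(\theta_k)^2$ is $-\sigma^2\beta(\Lambda_k)$.

Apply (\ref{iota}) to the linear recursion (\ref{ideal}), and use $\Sigma^\circ_{\rho s}=O(\lambda^k)$. This shows that the noise of time $j$ enters $\theta_k$ with a coefficient $O(\lambda^{k-j})$. Hence $\operatorname{Cov}(\theta_j,\theta_k)=O(\sigma^2\lambda^{|k-j|})$. By the formula for Gaussian fourth moments, each entry of $\sum_{k\le n}S(\theta_k)^2$ has variance $O(n\sigma^4)$. Summing (\ref{tele}) therefore yields
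\begin{equation}\label{mfinal}
m_n=\frac1n\sum_{k=1}^n\zeta_k-\sigma^2E\T\beta_nf+O_P(\varepsilon_n).
\end{equation}

Insert this in (\ref{dist}). The variables $\mu\T E\zeta_k$ are independent $\mathcal N(0,2\sigma^2)$, and $\mu\T EE\T\beta_nf=d\,\nu\T\beta_n\nu$. As $n\to\infty$, both $\varepsilon_n$ and $|m_n|^2$ are $o_P(\sigma/\sqrt n+\sigma^2)$. This proves (\ref{bias}). Dividing by $\sigma\sqrt{\mathcal V_n}$ gives
\[
\mathcal Z_n=\mathcal Z_n^*-\sigma\sqrt{n/2}\;d\,\nu\T\beta_n\nu+o_P(1+\sigma\sqrt n).
\]
The remaining claims follow from $c\le\nu\T\beta_n\nu\le C$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}\label{app6}
By (\ref{ident}) and (\ref{Jdef}), $T^\dagger D\J(s)=[0,0,-I]+O(|s|)$. So $\hat\Lambda_k$ is bounded whenever $\Omega_k^-$ is regular, and the added term is $O(\sigma^2)$. Replace $b_k$ by $b_k+\sigma$. The relation $y=\xi_k-H_k^\circ x^-+O(b_k^2)$ then still holds. Lemma~\ref{lem2}, Theorem~\ref{th2} with $\alpha=0$ and $\delta=\sigma^{3/4}$, and (\ref{moments}) follow with the same proofs.

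By (\ref{table}) and (\ref{moments}), $\hat\Lambda_k=\Lambda_k+O_*(\sigma)$. The only change in Appendix~\ref{app5} is that $H_m\T y$ gains the term $\sigma^2E\T\beta(\Lambda_k)f+O_*(\sigma^3)$. This cancels the bias in (\ref{mfinal}). Hence
\[
\mathcal Z_n=(1+o_P(1))\mathcal Z_n^*+O_P\Big(\frac{\log n}{\sqrt n}+\sigma+\sigma^2\sqrt n\log n\Big),
\]
and the remainder tends to zero. \hfill$\blacksquare$

\end{document}
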